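\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem*{fouriercondition}{Fourier condition \textup{(F)}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\dto}{\xrightarrow{\,d\,}}

\begin{document}

\title[The randomized spectral test: a short proof]
{A Short Proof for the Randomized Spectral Test of Hyperuniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

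\begin{abstract}
We give a short proof of Bj\"orklund's theorem on the level and consistency of
the two-radius test for hyperuniformity. The test compares a positively
homogeneous function of the periodogram values with a positive threshold.
Homogeneity rules out ties in the large-window limit, however degenerate the
structure factor is. The rejection probability therefore converges to a
probability about independent samples. The law of large numbers determines the
limit of that probability except at one parameter value, where the scalar
central limit theorem applies. The proof uses no ergodic theorem, and the
hypothesis of ergodicity can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Consider a stationary point process $\eta$ on $\bR^d$ with intensity $\rho>0$
and local second moments. Write $\lambda_d$ for Lebesgue measure and $B_R$ for
the centered ball of radius $R$. Hyperuniformity \cite{TS03} is the property
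that $\Var(\eta(B_R))=o(\lambda_d(B_R))$ as $R\to\infty$. Bj\"orklund
\cite{Bjo26a} introduced a test for it that uses one realization in $B_R$, and
proved that the test holds its asymptotic level and is consistent. Our aim is
a simpler proof of that theorem. The setting and the test described in this
section are his.

Let $\chi_\xi(x):=e^{2\pi i\langle x,\xi\rangle}$ and, for integrable $f$,
\[
    \hat f(\xi):=\int f\,\overline{\chi_\xi}\,d\lambda_d,
    \qquad
    M(f):=\sum_{x\in\eta}f(x)-\rho\int f\,d\lambda_d.
\]
The definitions of the intensity and of the Bartlett measure $\sigma$, which
is locally finite, give
\begin{equation}
\label{eq:moments}
    \E|M(f)|\leq2\rho\|f\|_1\quad(f\in L^1),
    \qquad
    \E|M(f)|^2=\int|\hat f|^2\,d\sigma\quad(f\text{ Schwartz}).
\end{equation}
We suppose that $d\sigma=\rho S\,d\lambda_d$ for a Borel function
$S\colon\bR^d\to[0,\infty)$, the structure factor. By
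\cite[Proposition~3.3]{BH24}, the process is hyperuniform exactly when the
averages
\[
    A_r:=\frac1{\lambda_d(B_r)}\int_{B_r}S\,d\lambda_d
\]
tend to zero with $r$. The test estimates these averages at two radii and
extrapolates to radius zero.

\medskip\noindent\textbf{Informal result.}\
The rejection probability tends to $0$, to the nominal level, or to $1$,
according as the extrapolated average lies below, at, or above the allowance
made for its bias.

\medskip
Choose a taper $h\in C_c^\infty(B_1;\bC)$ with $\|h\|_2=1$, and let
$Z_R(\xi):=R^{-d/2}M(h(\cdot/R)\chi_\xi)$.

\begin{fouriercondition}
For each $n\geq1$ and Lebesgue-almost every $(u_1,\ldots,u_n)\in(\bR^d)^n$,
the vector $(Z_R(u_j))_{j\leq n}$ converges in law, as $R\to\infty$, to a
vector of independent centered circularly symmetric complex Gaussians $G_j$
with $\E|G_j|^2=\rho S(u_j)$.
\end{fouriercondition}

The low-frequency model is
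\begin{equation}
\label{eq:model}
    A_r=s+cr^\alpha+\varepsilon_r,
    \qquad|\varepsilon_r|\leq Lr^\beta,
    \qquad0<r\leq r_0,
\end{equation}
with known $0<\alpha<\beta$ and $L,r_0>0$, and unknown $s\geq0$ and $c\in\bR$.
Hyperuniformity is then the hypothesis $H_0:s=0$. Given $\kappa>1$ and
$0<r\leq r_0/\kappa$, the extrapolated average and the bias allowance are
\[
    s_r:=\frac{\kappa^\alpha A_r-A_{\kappa r}}{\kappa^\alpha-1},
    \qquad
    b_r:=\frac{\kappa^\alpha+\kappa^\beta}{\kappa^\alpha-1}\,Lr^\beta>0.
\]
When \eqref{eq:model} is substituted in $s_r$, the terms in $c$ cancel, so
\begin{equation}
\label{eq:bias}
    |s_r-s|
    =\frac{|\kappa^\alpha\varepsilon_r-\varepsilon_{\kappa r}|}
          {\kappa^\alpha-1}
    \leq b_r.
\end{equation}

\subsection{The test and main result}

Let $m\geq2$. All arrays below are indexed by
$(a,j)\in\{r,\kappa r\}\times\{1,\ldots,m\}$. For a real array $y$, let
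$\bar y_a$ be the mean of row $a$ and
$v_a^2(y):=(m-1)^{-1}\sum_j(y_{a,j}-\bar y_a)^2$ its sample variance. Put
\[
    \widehat s_r(y):=\frac{\kappa^\alpha\bar y_r-\bar y_{\kappa r}}
                          {\kappa^\alpha-1},
    \qquad
    \se_r(y):=\frac{\bigl(\kappa^{2\alpha}v_r^2(y)
                          +v_{\kappa r}^2(y)\bigr)^{1/2}}
                   {\sqrt m\,(\kappa^\alpha-1)}.
\]
For a level $\gamma\in(0,1)$, with $z$ the standard normal
$(1-\gamma)$-quantile, set
\[
    Q(y):=\widehat s_r(y)-z\,\se_r(y).
\]

The observed pattern enters through
\[
    J_R(\xi):=R^{-d}\Bigl|\sum_{x\in\eta\cap B_R}h(x/R)\chi_\xi(x)\Bigr|^2,
    \qquad
    \widehat\rho_R:=\frac{\eta(B_R)}{\lambda_d(B_R)}.
\]
Take frequencies $U_{a,j}$ uniform on $B_a$, independent of one another and of
$\eta$. The periodogram array is $Y^{(R)}_{a,j}:=J_R(U_{a,j})/\widehat\rho_R$,
with $Y^{(R)}:=0$ if $\widehat\rho_R=0$. The test of \cite[(1.3)]{Bjo26a}
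rejects when $Q(Y^{(R)})>b_r$, so its rejection probability is
\[
    \pi_{R,m}(r):=\Pp\bigl(Q(Y^{(R)})>b_r\bigr).
\]

\begin{maintheorem}[Limiting rejection probability]
\label{thm:main}
Let $\eta$ be a stationary point process with positive intensity, local second
moments and $\sigma\ll\lambda_d$. Suppose that \textup{(F)} and
\eqref{eq:model} hold and that $S\in L^2(B_{r_0})$. Then, for all
$\gamma\in(0,1)$, $\kappa>1$ and $0<r\leq r_0/\kappa$,
\begin{equation}
\label{eq:main}
    \lim_{m\to\infty}\lim_{R\to\infty}\pi_{R,m}(r)
    =\begin{cases}
        0,&s_r<b_r,\\
        \gamma,&s_r=b_r,\\
        1,&s_r>b_r.
     \end{cases}
\end{equation}
In particular, if $\pi(r)$ denotes this limit, then
\begin{enumerate}
\item $\pi(r)\leq\gamma$ under $H_0$;
\item $\pi(r)=1$ whenever $s_r>b_r$, which holds if $s>2b_r$;
\item if $r_n\downarrow0$ and $\kappa r_n\leq r_0$, then
$\limsup_n\pi(r_n)\leq\gamma$ under $H_0$, and $\lim_n\pi(r_n)=1$ if $s>0$.
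\end{enumerate}
\end{maintheorem}

\medskip\noindent\textbf{Scope.}\
Items (1)--(3) contain all the conclusions of \cite[Theorem~A]{Bjo26a}, where
$\eta$ is also assumed ergodic and the limits in $R$ and $m$ are upper or lower
limits. Condition (F) is a hypothesis in both statements; processes that
satisfy it are supplied by \cite{Bjo26b}. Our proof uses no result from either
paper.

\subsection{Relation to earlier work}

The only earlier proof we know is the one in \cite{Bjo26a}. From it we keep
the limiting array, the centering identity \eqref{eq:centering}, and the
conditioning on the frequencies. The three values in \eqref{eq:main} also
occur there, for a nondegenerate limiting array, in the proof of Corollary~3.5.
The simplifications are as follows.
\begin{enumerate}
\item \emph{Threshold.} The original proof reaches the observed test by two
routes. If the limiting variance is positive, it applies Portmanteau
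inequalities to two open sets. If the variance is zero, it uses a variance
formula and Jensen's inequality to show that $S$ vanishes near the origin, and
then gives a second limit argument \cite[Lemma~3.3]{Bjo26a}. We replace both
routes by one observation: $Q$ is homogeneous, so the threshold is hit with
probability zero.
\item \emph{Intensity.} The original proof invokes the pointwise ergodic
theorem for balls. We use one inequality that follows from
\eqref{eq:moments}.
\item \emph{Sampling.} We need no studentized limit theorem such as
\cite[Theorem~3.4]{Bjo26a}. The central limit theorem appears only in its
scalar form, and only when $s_r=b_r$.
\end{enumerate}
The devices themselves are classical. It is folklore that the nonzero level
sets of a homogeneous function of degree one are Lebesgue null, and the
intensity bound adapts the spectral proof of von Neumann's mean ergodic
theorem. For time series, Peligrad and Wu \cite{PW10} obtained Fourier limits
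both at almost every frequency and at a random one. Klatt, Last and Henze
\cite{KLH26} based an earlier hyperuniformity test on exponential limits of
the scattering intensity.

\section{Periodograms at random frequencies}

Here we let $R\to\infty$ with $r$ and $m$ fixed. The only properties of $Q$
that matter are its continuity and the relation
\begin{equation}
\label{eq:homogeneous}
    Q(ty)=tQ(y),\qquad t\geq0.
\end{equation}
Let $W=(W_{a,j})$ consist of independent exponential variables of mean one,
independent of $U=(U_{a,j})$, and put $Y_{a,j}:=S(U_{a,j})W_{a,j}$.

\begin{proposition}[Large-window limit]
\label{prop:window}
Under the hypotheses of Theorem~\ref{thm:main}, for every $m\geq2$,
\[
    \Pp\bigl(Q(Y)=b_r\bigr)=0
    \qquad\text{and}\qquad
    \lim_{R\to\infty}\pi_{R,m}(r)=\Pp\bigl(Q(Y)>b_r\bigr).
\]
\end{proposition}

\begin{proof}
Write $f_R:=R^{-d}f(\cdot/R)$ and $g:=\mathbf 1_{B_1}/\lambda_d(B_1)$. If $f$
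is Schwartz and $\hat f$ is supported in some ball $B_K$, then
\eqref{eq:moments} gives
\[
    \E|\widehat\rho_R-\rho|
    =\E|M(g_R-f_R)+M(f_R)|
    \leq2\rho\|g-f\|_1+\|\hat f\|_\infty\,\sigma(B_{K/R})^{1/2}.
\]
Since $\sigma(\{0\})=0$ and such $f$ are dense in $L^1$, we have
$\widehat\rho_R\to\rho$ in mean.

Fix an array $u$ of nonzero frequencies at which the limit in (F) holds, and
put $q_u(w):=Q\bigl((S(u_{a,j})w_{a,j})_{a,j}\bigr)$. By
\eqref{eq:homogeneous} and $b_r\neq0$, the closed set $\{q_u=b_r\}$ meets each
ray from the origin at most once. By polar coordinates it is Lebesgue null in
$\bR^{2m}$. As $W$ has a density,
\begin{equation}
\label{eq:no-ties}
    \Pp\bigl(q_u(W)=b_r\bigr)=0.
\end{equation}

Again by \eqref{eq:homogeneous}, the test with frequencies $u$ rejects if and
only if
\[
    \Delta_R(u):=Q\bigl((J_R(u_{a,j}))_{a,j}\bigr)-b_r\widehat\rho_R>0;
\]
for an empty window, there is no rejection and $\Delta_R(u)=0$. Because $h$ is
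supported in $B_1$,
\begin{equation}
\label{eq:centering}
    J_R(\xi)=\bigl|Z_R(\xi)+\rho R^{d/2}\hat h(-R\xi)\bigr|^2,
\end{equation}
and $R^{d/2}\hat h(-R\xi)\to0$ for $\xi\neq0$ by the rapid decay of $\hat h$.
The squared moduli of the Gaussians in (F) have the joint law of
$(\rho S(u_{a,j})W_{a,j})_{a,j}$. Slutsky's lemma and the continuity of $Q$
thus yield $\Delta_R(u)\dto\rho\,(q_u(W)-b_r)$. By \eqref{eq:no-ties} this
limit has no atom at zero, so
\begin{equation}
\label{eq:fixed-u}
    \Pp\bigl(\Delta_R(u)>0\bigr)\longrightarrow\Pp\bigl(q_u(W)>b_r\bigr).
\end{equation}
The array $U$ has a density and is independent of $\eta$ and of $W$.
Integrating \eqref{eq:no-ties} and \eqref{eq:fixed-u} against its law gives
the two claims, the second by bounded convergence.
\end{proof}

\section{Inference at two radii}

What remains is to let $m\to\infty$ in $\Pp(Q(Y)>b_r)$. We regard the rows of
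$Y$ as initial segments of two independent i.i.d.\ sequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $Y_{a,j}$ has mean $A_a$, and has finite variance because
$S\in L^2(B_{r_0})$. Hence $\widehat s_r(Y)$ is the average of the i.i.d.\
variables $(\kappa^\alpha Y_{r,j}-Y_{\kappa r,j})/(\kappa^\alpha-1)$, which
have mean $s_r$ and variance
\[
    \nu^2:=\frac{\kappa^{2\alpha}\Var Y_{r,1}+\Var Y_{\kappa r,1}}
                {(\kappa^\alpha-1)^2}.
\]
By the law of large numbers, $\widehat s_r(Y)\to s_r$ and
$\sqrt m\,\se_r(Y)\to\nu$ almost surely. So $Q(Y)\to s_r$, and
Proposition~\ref{prop:window} gives \eqref{eq:main} when $s_r\neq b_r$.

Let $s_r=b_r$. Then $\nu>0$, for otherwise both rows would be deterministic and
$Q(Y)=b_r$ almost surely, contrary to Proposition~\ref{prop:window}. With $N$
standard normal, the central limit theorem and Slutsky's lemma give
\[
    \sqrt m\,\bigl(Q(Y)-b_r\bigr)
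    =\sqrt m\,\bigl(\widehat s_r(Y)-s_r\bigr)-z\sqrt m\,\se_r(Y)
    \dto\nu\,(N-z).
\]
Thus $\Pp(Q(Y)>b_r)\to\Pp(N>z)=\gamma$, which completes \eqref{eq:main}.

By \eqref{eq:bias}, $s=0$ implies $s_r\leq b_r$, and $s>2b_r$ implies
$s_r>b_r$. This gives (1) and (2), and (3) follows because $b_{r_n}\to0$.
\end{proof}

\section{Remarks on the hypotheses}

Neither of the following remarks is needed for Theorem~\ref{thm:main}.

\begin{remark}[When the level is attained]
Under $H_0$, the equality $s_r=b_r$ requires both $\varepsilon_r=Lr^\beta$ and
$\varepsilon_{\kappa r}=-L(\kappa r)^\beta$. In every other null case
$\pi(r)=0$. This is so, for instance, whenever \eqref{eq:model} also holds
with a constant smaller than the $L$ used in the test.
\end{remark}

\begin{remark}[Square integrability]
The assumption $S\in L^2(B_{r_0})$ can be omitted when $s_r\neq b_r$. It plays
no part in the proof of Proposition~\ref{prop:window}. Moreover, the $Y_{a,j}$
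are nonnegative and integrable, so the strong law gives $\bar Y_a\to A_a$ and
$Y_{a,m}/m\to0$ almost surely. Therefore
\[
    \frac{v_a^2(Y)}m
    \leq\bar Y_a\,\frac{\max_{j\leq m}Y_{a,j}}{m-1}\longrightarrow0,
\]
and $Q(Y)\to s_r$ as before.
\end{remark}

\section{Conclusion}

Because the two-radius statistic is homogeneous and its threshold is positive,
the rejection probability has a large-window limit for every number of sampled
frequencies. Level and consistency then follow from the classical limit
theorems for a sample mean, whether or not the process is ergodic. As in
\cite{Bjo26a}, the limits are taken one after another, and the argument gives
no rate in $R$.

\end{document}
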